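# An Exponential Lower Bound for Level-Driven Splitting of Simultaneous Overflows in Jackson Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The obvious thresholds for multilevel splitting are scaled copies of the rare set. Glasserman, Heidelberger, Shahabuddin, and Zajic showed numerically that splitting at first entrances to these thresholds is not asymptotically optimal for the simultaneous overflow of two queues in tandem. We ask whether another use of the same thresholds can succeed. We allow any scheme that is unbiased on path space and in which the mean number of copies of a path depends only on that path's own history of levels in continuous time. For Markov chains with bounded rates, transition probabilities bounded below, and an exponential tail on the termination time, we determine the best work-normalized second moment of such schemes up to a factor polylogarithmic in the probability. We then prove that with scaled thresholds this quantity, relative to the squared probability, grows exponentially in every stable open Jackson network whenever two or more queues must overflow together. In the original tandem example, its exponent approaches that of standard simulation in light traffic. For other thresholds in the same example, memory reduces exponential cost to quadratic cost.**

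***Index Terms*—Jackson network, lower bound, partial observation, rare event simulation, splitting.**

## I. Introduction

### A. Background and Summary

Multilevel splitting estimates a small probability by replicating the simulated paths that make progress toward a rare set. Progress is measured by a sequence of thresholds. If the rare set is $\{Q_1\ge k,\ Q_2\ge k\}$, the thresholds $\{Q_1\ge j,\ Q_2\ge j\}$ require no analysis of the model, and it would be useful if they sufficed.

Glasserman *et al.* [11] proved that splitting is effective when, roughly, each threshold has boundedly many entrance states. In [10] the same authors derived general necessary conditions for asymptotic optimality. They verified numerically that the thresholds above violate these conditions in a family of two-queue tandem networks, although the thresholds agree there with the most likely path.

One response has been to change the thresholds [9], [19]. Dean and Dupuis [6], [7] obtain efficient schemes from subsolutions of a Hamilton–Jacobi equation, and Blanchet *et al.* [3] prove polynomial complexity for such a scheme in Jackson networks. For given thresholds, the sharpest results we know evaluate particular algorithms. These are splitting at first entrances [6], RESTART [7], and adaptive splitting of small-noise diffusions in the limit of many particles [4]. A lower bound for a whole class of particle methods appears in [12], but it concerns specially constructed sampling problems and is less than logarithmic in the horizon.

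These results leave open whether the fault in [10] lies with the thresholds or with the way they are used. A path that crosses thresholds up and down at known times reveals much more than its highest level. A simulator could use this record to infer the hidden state, and then split or kill the path accordingly. We call such schemes *level-driven* and prove four results about them.

1) Under the regularity assumptions of Section I-B, a single quantity determines the efficiency of the best level-driven scheme up to a polylogarithmic factor (Theorem 1). This gives a condition for asymptotic optimality that is both necessary and sufficient.

2) With scaled thresholds, the condition fails by an exponential factor in *every* stable open Jackson network, for every simultaneous overflow of at least two queues (Theorem 2). Feedback is allowed, and nothing is assumed about the most likely path. This is the main result.

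3) In both tandem networks simulated in [10], the loss is at least $2^k$ for large $k$. In the family analyzed there, the loss has almost the exponent of standard simulation when traffic is light (Theorem 3). In this sense the counterexample cannot be strengthened further.

4) When the most likely path is a straight line through the interior, splitting at first entrances to dilations of a fixed continuous shape fails for all shapes but at most one (Theorem 4). For one failing shape, a scheme with memory has quadratic cost (Corollary 1). Thus the failure of ordinary splitting does not by itself imply the failure of level-driven schemes.

The lower bounds rest on *decoys*: paths that are exponentially more likely than a valuable path but have exactly the same history of levels. A scheme that replicates the valuable path must also pay for its decoys.

### B. Framework and Notation

Let $X$ be a continuous-time Markov chain on a countable space, started outside two disjoint sets $A_0$ and $A$. Let $\tau$ be the hitting time of $A_0\cup A$, and put

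$$h(x)=P_x(X(\tau)\in A),\qquad \gamma=E[h(X(0))]>0.$$

We make three regularity assumptions.

- The total jump rate from any state is at most $\Lambda$.
- Every positive initial probability, and every positive transition probability of the jump chain, is at least $p_0$.
- $P(\tau>t)\le C_1e^{-c_1t}$ for all $t$.

A *level function* $g$ is given. Set $Y(t)=g(X(t))$ for $t<\tau$, and let $Y(t)$ be a cemetery symbol for $t\ge\tau$. Write $\mathcal Y_t=\sigma(Y(u):u\le t)$. Transitions before $\tau$ that leave $g$ unchanged are therefore invisible.

A splitting scheme generates a random forest of subpaths. Let $\mathcal N_t$ be the set of subpaths alive at time $t$, and let $X^i[0,t]$ be the ancestral trajectory of $i\in\mathcal N_t$. Each trajectory $X^i$ that reaches $A$ carries a weight $W_i\ge0$, and the estimator is $\hat\gamma=\sum_iW_i$. The scheme is *level-driven* if there are $\mathcal Y_t$-measurable variables $n_t\ge 0$ such that, for every $t$ and all nonnegative functionals $F$,

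$$E\sum_{i\in\mathcal N_t}F(X^i[0,t])=E\big[n_tF(X[0,t]);\,t<\tau\big],\tag{1}$$

$$E\sum_iW_iF(X^i)=E\big[F(X[0,\tau]);\,X(\tau)\in A\big].\tag{2}$$

Condition (2) is unbiasedness on path space. Condition (1) holds whenever a subpath is split or killed according to its own level history and auxiliary randomness independent of the transitions. To see this, sum over the possible labels in the forest. The trajectory of each label is a copy of $X$, and whether that label is alive depends only on its level history and the auxiliary randomness.

The class contains the method of [10] with any splitting parameters, and RESTART [18]. It allows Russian roulette, time-dependent rules, and rules with unbounded memory. A rule may depend on the target and may be designed with full knowledge of the model.

Let the work $w$ be one plus the expected number of subpaths plus their expected total duration. Evaluating the rule is free. Our lower bounds use only $w\ge E|\mathcal N_t|$. Efficiency is measured by

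$$\eta=w\,E[\hat\gamma^2]/\gamma^2 .$$

A sequence of schemes is asymptotically optimal in the sense of [10] exactly when $\log\eta=o(\log(1/\gamma))$. Standard simulation has $\eta$ of order $1/\gamma$.

## II. Asymptotic Efficiency: Level-Driven Schemes

### A. A Necessary and Sufficient Condition

Define

$$H_t=E\big[h(X(t))^2\mathbf 1_{\{t<\tau\}}\mid\mathcal Y_t\big]^{1/2},\qquad \Phi(t)=\frac{E[H_t]}{\gamma},\qquad \Phi^*=\sup_{t\ge0}\Phi(t).$$

Jensen's inequality gives $\Phi^*\ge\Phi(0)\ge1$.

*Theorem 1:* Under the assumptions of Section I-B, every level-driven scheme has $\eta\ge(\Phi^*)^2$. Some level-driven scheme has

$$\eta\le C\,(1+\log(1/\gamma))^2(\Phi^*)^2,$$

where $C$ depends only on $\Lambda,p_0,C_1,c_1$.

For a family of problems with these four constants fixed, asymptotic optimality is thus attainable if and only if $\log\Phi^*=o(\log(1/\gamma))$. If the level history determines the state, then $\Phi^*=1$. The upper bound is an existence statement, since $H_t$ may be hard to compute. It applies the classical square-root allocation of effort (see [16] for branching simulations) to level histories.

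*Proof:* Fix $t$. For $i\in\mathcal N_t$, let $V_i$ be the total weight of the descendants of $i$ that reach $A$. Then $\sum_iV_i^2\le\hat\gamma^2$. By (2), the Markov property, the Cauchy–Schwarz inequality, and (1),

$$E[Fh(X(t));t<\tau]^2=\Big(E\sum_{i\in\mathcal N_t}V_iF(X^i[0,t])\Big)^2\le E[\hat\gamma^2]\,E[n_tF^2;t<\tau].$$

Taking $F=h(X(t))/(n_t+\epsilon)$ gives

$$E[\hat\gamma^2]\ge E\Big[\frac{h(X(t))^2}{n_t+\epsilon};\,t<\tau\Big]=E\Big[\frac{H_t^2}{n_t+\epsilon}\Big].\tag{3}$$

Also $w+\epsilon\ge E[n_t+\epsilon;t<\tau]$. A second use of Cauchy–Schwarz yields $(w+\epsilon)E[\hat\gamma^2]\ge E[H_t]^2$. Letting $\epsilon\to0$ proves the lower bound.

For the upper bound, put $n_{-1}=1$ and $n_\ell=H_\ell/\gamma$ for $\ell=0,1,\dots$. Start one path. At time $\ell$, replace each live subpath by a number of copies obtained by randomly rounding $n_\ell/n_{\ell-1}$, preserving the mean. Give each copy weight $1/n_\ell$. On $\{\ell<\tau,\ n_\ell=0\}$ we have $h(X(\ell))=0$ almost surely, so discarding such paths causes no bias. Conditions (1) and (2) hold, and $w\le1+2\sum_\ell\Phi(\ell)$.

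Consider the weighted sum of $h$ over live and successful subpaths, just before and just after each integer time. It is a martingale. Its initial second moment is at most $\gamma^2/p_0$, because $h(X(0))\le\gamma/p_0$.

The variance of a rounded number is at most its mean. Branching at time $\ell$ therefore adds at most

$$E[h(X(\ell))^2/n_\ell;\ \ell<\tau,\ n_\ell>0]=\gamma^2\Phi(\ell)$$

to the second moment. One transition multiplies $h$ by at most $1/p_0$, and the number of transitions in unit time is dominated by a Poisson variable of mean $\Lambda$. Motion during $[\ell,\ell+1]$ therefore adds at most $C\gamma^2\Phi(\ell)$. By Fatou's lemma, $\eta\le C(1+\sum_\ell\Phi(\ell))^2$.

Finally, $\Phi(\ell)\le P(\tau>\ell)/\gamma$. The terms with $\ell>c_1^{-1}\log(1/\gamma)$ have bounded sum, and each remaining term is at most $\Phi^*$. □

### B. A Necessary Condition on Pairs of Paths

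Let $U$ be a random time independent of $X$, possibly constant. Let $Z=Y[0,U]$ be the level history, including its length. Write $|\beta|$ for the total mass of a measure $\beta$.

*Lemma 1:* Let $B\subset\{U<\tau\}$ be an event on which $h(X(U))\ge h_0$. Suppose a measure $\beta$ on histories and constants $K,K'>0$ satisfy

$$P(Z\in\cdot\,,B)\ge K\beta,\qquad P(Z\in\cdot)\ge K'\beta .$$

Then $\gamma\Phi^*\ge h_0\sqrt{KK'}\,|\beta|$.

Here $K$ measures the likelihood of the valuable paths and $K'$ that of their decoys. Condition (26) of [10] and the loss function of [4] have the same three factors. There the decoy need only reach the same level. Here it must reproduce the entire history.

*Proof:* Let $q$ be the density of $\beta$ with respect to the law of $Z$. Then $q\le1/K'$, so $\sqrt q\ge\sqrt{K'}\,q$. Moreover, $H_U^2\ge h_0^2P(B\mid Z)\ge h_0^2Kq(Z)$. Hence $\gamma\Phi^*\ge E[H_U]\ge h_0\sqrt{KK'}\,E[q(Z)]$. □

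## III. Simultaneous Overflow in a Jackson Network

### A. Preliminaries

Consider $m$ single-server queues with external arrival rates $\lambda_i$, service rates $\mu_i$, and routing probabilities $p_{il}$. Index $0$ denotes the outside, and without loss of generality $p_{ii}=0$. The network is open: every queue has a route from the outside and a route to it. Let $\nu$ solve the traffic equations, and assume $\rho_i=\nu_i/\mu_i<1$. With $\theta_i=-\log\rho_i$, the stationary law is $\pi(x)=\pi(0)e^{-\theta\cdot x}$.

Take $A_0=\{0\}$. Start at the unit vector $e_i$ with probability $\lambda_i/\bar\lambda$, where $\bar\lambda=\sum_i\lambda_i$. Fix a nonzero $a\in\mathbb Z_+^m$ and put

$$S=\{i:a_i>0\},\qquad g(x)=\min_{i\in S}x_i/a_i,\qquad A_k=\{g\ge k\}.\tag{4}$$

The target is $A_k$, its probability is $\gamma_k$, and the scaled thresholds are $A_1,A_2,\dots$. Let $\zeta$ be the hitting time of $0$. Constants $c,C>0$ may depend on the network and on $a$, and may change between occurrences.

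We use four standard facts.

**(F1)** The time reversal is a stable open Jackson network with the same $\mu$, $\nu$, and $\pi$. Its arrival rates are $\tilde\lambda_i=\nu_ip_{i0}$ and its routing probabilities are $\tilde p_{il}=\nu_lp_{li}/\nu_i$ [14]. We denote its law by $\tilde P$.

**(F2)** In a stable open network, $P_x(\zeta>t)\le Ce^{C|x|-ct}$, and hence $E_x\zeta\le C(1+|x|)$. This follows from the exponential Lyapunov functions of [8] and [13]. In particular, the assumptions of Section I-B hold uniformly in $k$.

**(F3)** In an open network, stable or not, take $0\le d_i\le\mu_i$ and put $b_i=\lambda_i+\sum_ld_lp_{li}-d_i$. Suppose that for $0<t\le T$ we have $x+tb\ge0$, with $d_i=\mu_i$ whenever $x_i+tb_i>0$. If $X(0)/k\to x$, then $X(kt)/k\to x+tb$ uniformly on $[0,T]$ in probability [5].

**(F4)** Drive the network by one Poisson clock for each type of transition. Change the clock rates from $r_e$ to $r'_e$ for a time $Tk$. Under the new rates, the law of large numbers shows that the likelihood ratio of the old law to the new one is $\exp(-kT\sum_eI(r'_e,r_e)+o(k))$ in probability, where

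$$I(r',r)=r'\log(r'/r)-r'+r .$$

Events whose new probability tends to one thus have old probability at least $\exp(-kT\sum_eI(r'_e,r_e)-o(k))$. Changing service rates by $O(\delta)$ gives $\sum_eI(r'_e,r_e)=O(\delta^2)$.

The next lemma collects time-reversal estimates of the kind used in [1] and [3]. Let

$$r(x)=\tilde P_{ka}(X\text{ visits }x\text{ before }\zeta).$$

Call a reversed path *admissible* if it reaches $0$ by time $k^2$ without first visiting $A_k$. Let $X^{\leftarrow}$ denote $X[0,\zeta)$ read backward.

*Lemma 2:* For $k\ge2$, $x\ne0$, and $u>0$:

1) $e^{-k\theta\cdot a}/(Ck)\le\gamma_k\le Ce^{-k\theta\cdot a}$;

2) $h(x)\ge\gamma_ke^{\theta\cdot x}r(x)/(Ck)$;

3) $\tilde P_x(\sup_{t<\zeta}\theta\cdot X(t)\ge\theta\cdot x+u)\le C(1+|x|+u)^{m+1}e^{-u}$;

4) if $U$ is uniform on $[0,k^2]$ and $F\ge0$, then

$$E[F(X[0,U]);\,U<\tau,\ X(U)=x]=\frac{e^{-\theta\cdot x}}{\bar\lambda k^2}\,\tilde E_x[F(X^{\leftarrow});\text{ admissible}].$$

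*Proof:* Let $G(x,y)$ be the expected time at $y$ before $\zeta$, starting from $x$. Define $\tilde G$ likewise for the reversed network. Then $\pi(x)G(x,y)=\pi(y)\tilde G(y,x)$. In either network, the Green function is the probability of visiting $y$ before $\zeta$ times a factor between $1/\Lambda$ and $C(1+|y|)$.

The expected time at $y\neq0$ during a busy period is $e^{-\theta\cdot y}/\bar\lambda$. Summing over $A_k$ gives the upper bound in 1), and taking $y=ka$ gives the lower bound. For 2), combine 1) with

$$h(x)\ge G(x,ka)/(Ck)=e^{\theta\cdot(x-ka)}\tilde G(ka,x)/(Ck).$$

For 3), sum $\Lambda\tilde G(x,y)\le C(1+|x|)e^{\theta\cdot(x-y)}$ over those $y$ with $\theta\cdot y\ge\theta\cdot x+u$.

For 4), consider a path from $e_i$ to $x$ that avoids $0$. Its density is $(\lambda_i/\bar\lambda)\pi(x)/\pi(e_i)$ times the $\tilde P_x$-density of its reversal. The reversed jump from $e_i$ to $0$ has rate $\pi(0)\lambda_i/\pi(e_i)$. Appending that jump leaves the factor $e^{-\theta\cdot x}/\bar\lambda$. Now average over the duration. □

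Let $\beta_x$ be the law of the level history of $X^{\leftarrow}$ under $\tilde P_x$, restricted to admissible paths. For nonzero $x$ and $x'$, apply Lemma 1 with $B=\{U<\tau,\ X(U)=x\}$ and $\beta=\beta_x\wedge\beta_{x'}$. Parts 2) and 4) give

$$\Phi^*\ge\frac{1}{Ck^3}\,e^{\theta\cdot(x-x')/2}\,r(x)\,|\beta_x\wedge\beta_{x'}|.\tag{5}$$

### B. The Lower Bound

*Theorem 2:* Consider any stable open Jackson network, with the target and level function in (4). If $|S|\ge2$, there are $c>0$ and $k_0$ such that every level-driven scheme has $\eta\ge e^{ck}$ for all $k\ge k_0$.

The idea is that $g$ shows only the queue that lags furthest behind. We find states $x$ and $x'$ that differ by order $\delta k$ customers at another queue. This gains order $\delta k$ in the exponent of (5), while reaching $x$ and hiding the difference lose only order $\delta^2k$.

We hide the difference by exchanging short path fragments, in the manner of Kesten's pattern arguments [15]. The fragments are made independent by a minorization, as in [17].

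*Proof:* We work entirely in the reversed network. The parameter $\delta>0$ is small, and $k$ is large given $\delta$. Constants do not depend on $\delta$.

*Step 1: The initial fluid direction.* Consider the equations

$$d_i=\mu_i\quad(i\in S),\qquad d_i=\min\Big\{\mu_i,\ \tilde\lambda_i+\sum_ld_l\tilde p_{li}\Big\}\quad(i\notin S).$$

Their right-hand sides map $\prod_i[\nu_i,\mu_i]$ continuously into itself, so there is a solution $d$ in that box. Put $b_i=\tilde\lambda_i+\sum_ld_l\tilde p_{li}-d_i$. For $i\notin S$ we have $b_i\ge0$, and $b_i=0$ unless $d_i=\mu_i$.

We claim that $\theta\cdot b<0$. Put $y_0=1$ and $y_i=d_i/\nu_i$. Define flows on $\{0,\dots,m\}$ by $\varphi_{0l}=\tilde\lambda_l$ and $\varphi_{il}=\nu_i\tilde p_{il}$. Inflow equals outflow at every vertex. Since $\theta_l=\log y_l$ whenever $b_l\ne0$,

$$\theta\cdot b=\sum_{i,l}\varphi_{il}\,y_i\log(y_l/y_i)\le\sum_{i,l}\varphi_{il}(y_l-y_i)=0.$$

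Equality would force $y$ to be constant on the connected flow graph. But $y_i>1=y_0$ for $i\in S$, which proves the claim.

Choose $s\in S$ minimizing $b_s/a_s$, and any $j\in S\setminus\{s\}$. Fix $T>0$ such that $a_i+tb_i\ge1/2$ for $i\in S$ and $t\le2T$. Set $n=\lfloor Tk\rfloor$ and $D=\lfloor\delta n/2\rfloor$.

*Step 2: Making queue $s$ lag.* Let $J=\{i\ne s:d_i=\mu_i\}$, which contains $S\setminus\{s\}$. Put $v_s=0$, and let the other coordinates of $v$ be the nonnegative solution of

$$v_i=\mathbf 1_J(i)+\sum_{l\ne s}v_l\tilde p_{li},\qquad i\ne s.$$

Reduce $\mu_i$ by $\delta v_i$ for $i\in J$. The throughputs $d-\delta v$ satisfy (F3) in the modified network on $[0,2T]$, starting from $a$. Their velocity $b^\delta=b+O(\delta)$ satisfies

$$b^\delta_i=b_i+\delta\mathbf 1_J(i)\quad(i\ne s),\qquad b^\delta_s\le b_s .$$

By (F3) and (F4), the unmodified reversed network satisfies

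$$\tilde P_{ka}\big(\|X(t)-ka-tb^\delta\|_\infty\le\delta^2k\text{ for }t\le2n\big)\ge e^{-C\delta^2k}.$$

Such paths avoid $0$ and have only polynomially many possible positions at time $n$. By the Markov property, there is a state $x$ with

$$r(x)\ge e^{-C\delta^2k},\qquad \tilde P_x(\mathcal T)\ge e^{-C\delta^2k},\tag{6}$$

where $\mathcal T=\{\|X(t)-ka-(n+t)b^\delta\|_\infty\le\delta^2k\text{ for }t\le n\}$. On $\mathcal T$, for all $t\le n$,

$$X_s(t)\ge k/4,\qquad \theta\cdot X(t)\le k\theta\cdot a-ck.\tag{7}$$

By the choice of $s$, we also have

$$X_i(t)-\frac{a_i}{a_s}X_s(t)\ge\delta n-C\delta^2k\ge D+2,\qquad i\in S\setminus\{s\}.\tag{8}$$

*Step 3: Two fragments that look alike at queue $s$.* Let $u=(u_1<\dots<u_m)$ be the order statistics of $m$ uniform variables on $(0,1)$. We define increment paths $\psi_0(u)$ and $\psi_1(u)$ on $[0,1]$, whose successive jumps occur at $u_1,u_2,\dots$. Choose a route from the outside to $j$ that repeats no queue.

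- If the route avoids $s$, then $\psi_1$ brings one customer along it, and $\psi_0$ has no jumps.
- If the route passes through $s$, then $\psi_1$ moves one customer from $s$ to $j$ along the rest of it. The fragment $\psi_0$ moves one customer from $s$ to the outside along a route that repeats no queue.

In both cases the two fragments have the same $s$-coordinate at all times. Their other coordinates stay in $\{0,1\}$. The endpoint of $\psi_1$ exceeds that of $\psi_0$ by exactly $e_j$.

Both fragments are feasible from any state $z$ with $z_s\ge1$. Each has at most $m$ jumps, and the jump times have bounded density. Let $\Psi_0,\Psi_1$ be their laws, and let $L^z$ be the law of the network's increment path over one time unit from $z$. There is thus a constant $\kappa\in(0,1)$ such that

$$L^z=\frac\kappa2(\Psi_0+\Psi_1)+(1-\kappa)R^z\qquad(z_s\ge1)$$

for probability measures $R^z$.

We may therefore generate $X[0,n]$ as follows. Mark each unit interval independently with probability $\kappa$. Give each marked interval an independent fair bit $\xi$ and vector $u$, and use the increment $\psi_\xi(u)$. On an unmarked interval that starts from $z$, use $R^z$. If $z_s=0$, ignore the mark and use $L^z$.

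The *skeleton* consists of the marks, the vectors $u$, and the increments on unmarked intervals. Call a path *regular* if queues $s$ and $j$ are nonempty throughout $[0,n]$. A regular path is determined by its initial state, skeleton, and bits. We need the following invariance.

**(I)** Fix the marks, two bit strings, and two initial states that differ only in coordinate $j$. The two resulting laws of the skeleton agree on those skeletons for which both paths are regular.

Indeed, at integer times the two paths differ only in coordinate $j$. For two such states $z,z'$, the measures $L^z$ and $L^{z'}$ agree on increments that keep queue $j$ nonempty from both states, because all transition rates along such increments coincide. The same then holds for $R^z$ and $R^{z'}$.

*Step 4: The decoy.* Let $N_0$ and $N_1$ count the zero and one bits. Each is binomial with parameters $n$ and $\kappa/2$. Put

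$$\mathcal E=\mathcal T\cap\{|N_0-\kappa n/2|\le M\delta k,\ |N_1-\kappa n/2|\le M\delta k\}.$$

By Hoeffding's inequality, the count conditions fail with probability at most $4e^{-2M^2\delta^2k/T}$. Comparing with (6), we can choose $M$ independent of $\delta$ so that $\tilde P_x(\mathcal E)\ge\tilde P_x(\mathcal T)/2$.

On $\mathcal E$ we have $N_0>D$. Choose $D$ of the zero bits uniformly and change them to ones. Let $X'$ be the path with these new bits, the same skeleton, and initial state $x'=x-De_j$. Then

$$X'_s=X_s,\qquad X'_i\ge X_i-D-1\quad(i\ne s),\qquad X'(n)=X(n).$$

By (7) and (8), both paths are regular. The coordinates of $X'$ other than $s$ and $j$ are nonnegative, since they agree with those of $X$ outside the altered intervals and have nonnegative increments within them. Moreover, (8) gives

$$g(X'(t))=X_s(t)/a_s=g(X(t)),\qquad t\le n.$$

A given new bit string arises from at most $\binom{N_1+D}{D}$ old strings, each with probability $\binom{N_0}{D}^{-1}$. All strings of a given length are equally likely. By (I), the law of $X'$ restricted to $\mathcal E$ is at most $\tilde P_{x'}$ times the largest value on $\mathcal E$ of

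$$\binom{N_1+D}{D}\Big/\binom{N_0}{D}\le\Big(\frac{N_1+D}{N_0-D}\Big)^D\le(1+C\delta)^D\le e^{C\delta^2k}.$$

After time $n$, give the two paths a common continuation. By (7), Lemma 2(3), and (F2), both are admissible with conditional probability at least $1/2$. Their complete level histories, including their lengths, are then identical.

Let $\beta$ be the law of this common history, read backward and restricted to $\mathcal E$ and admissibility. We have shown that

$$\beta\le\beta_x,\qquad \beta\le e^{C\delta^2k}\beta_{x'},\qquad |\beta|\ge e^{-C\delta^2k}.$$

Hence $|\beta_x\wedge\beta_{x'}|\ge e^{-C\delta^2k}$, with a larger $C$. Theorem 1, (5), and (6) now give

$$\eta\ge(\Phi^*)^2\ge\frac1{Ck^6}\exp\big(k(\theta_jT\delta/2-C\delta^2)\big).$$

Fix $\delta$ small enough to make the exponent positive. □

The same proof applies if the scheme is also told which queues attain the minimum in (4), since the two paths agree in this respect as well.

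## IV. Explicit Bounds for Two Queues in Tandem

Take two queues in tandem with rates $(\lambda,\mu_1,\mu_2)$ and $a=(1,1)$, so that $g=\min(Q_1,Q_2)$. The counterexample of [10] is the family

$$\mu_1-\mu_2=\mu_2-\lambda>0.\tag{9}$$

Its experiments use the rates $(1,2,3)$ and $(1,3,2)$. In both experiments $\gamma_k=6^{-k+o(k)}$.

*Theorem 3:* The following bounds hold for every level-driven scheme with this $g$.

1) For the rates $(1,2,3)$ and $(1,3,2)$, we have $\eta\ge2^k$ for all large $k$.

2) Under (9), $\eta\ge c\,k^{-1/2}\,81^{-k}/\gamma_k$ for $k\ge2$. Consequently, if $\epsilon>0$ and $\rho_1\rho_2<81^{-1/\epsilon}$, then $\eta\ge\gamma_k^{-(1-\epsilon)}$ for all large $k$.

Standard simulation is level-driven and has $\eta=O(1/\gamma_k)$, so the exponent $1-\epsilon$ cannot be replaced by any number above one. Agreement between the thresholds and the most likely path therefore guarantees no fixed fraction of the possible gain in the exponent.

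*Proof:* For 1), we construct a valuable path and a decoy using the parameters in Table I.

**TABLE I. Parameters and costs (costs rounded up)**

| $(\lambda,\mu_1,\mu_2)$ | $\alpha$ | $\alpha'$ | $\sigma$ | $T$ | $\alpha''$ | $J_1$ | $J_1'$ | $2J_2$ |
|---|---|---|---|---|---|---|---|---|
| $(1,2,3)$ | $12/5$ | $11/10$ | $1$ | $5/4$ | $3/2$ | 1.260 | 0.390 | 1.226 |
| $(1,3,2)$ | $4$ | $3/2$ | $4/3$ | $9/16$ | $2$ | 1.761 | 0.391 | 0.694 |

During the first time unit, let both paths have the same $\lceil k^{3/4}\rceil$ arrivals and no service completion. This event has probability $e^{-o(k)}$. During the next $Tk$ time units, drive both paths by the same service clocks, with rates $\sigma$ and $\mu_2$. Use arrival rate $\alpha$ for the valuable path and $\alpha'$ for the decoy.

In both rows $\sigma<\min(\alpha,\alpha',\mu_2)$. With probability tending to one, queue 1 stays above $k^{2/3}$ on both paths during this period, while their common queue 2 stays below $k^{2/3}$. The level histories then coincide. The valuable path ends within $o(k)$ of $((\alpha-\sigma)Tk,0)$. By (F4), the two likelihood ratios are $e^{-kJ_1+o(k)}$ and $e^{-kJ_1'+o(k)}$, where

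$$J_1=T[I(\alpha,\lambda)+I(\sigma,\mu_1)],\qquad J_1'=T[I(\alpha',\lambda)+I(\sigma,\mu_1)].$$

Let $\beta$ be the law of the common history under this coupling, restricted to the event that all these estimates hold. Then $|\beta|\to1$. Lemma 1 applies at $U=1+Tk$, with $K=e^{-kJ_1-o(k)}$ and $K'=e^{-kJ_1'-o(k)}$.

From the endpoint of the valuable path, use the rates $(\alpha'',3,1)$ for time $k/2$. By (F3), the path avoids $0$ and ends within $o(k)$ of $(k,k)$. A further $o(k)$ prescribed transitions take it into $A_k$. We may therefore take $h_0=e^{-kJ_2-o(k)}$, where

$$2J_2=I(\alpha'',\lambda)+I(3,\mu_1)+I(1,\mu_2).$$

Theorem 1 and Lemma 2(1) give $\eta\ge36^k\exp(-k(J_1+J_1'+2J_2)-o(k))$. In both rows the three costs sum to less than $2.88<\log18$. This proves 1).

For 2), take $U=t=(2k-1)/(\lambda+2\mu_1)$, and let $\beta$ be the unit mass at the identically zero history. That history occurs if there is no service completion by time $t$, so we may take $K'=e^{-\mu_1t}$. Let $B$ require, in addition, exactly $2k-1$ arrivals, and take $K=P(B)$. By Stirling's bound,

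$$KK'=e^{-(\lambda+2\mu_1)t}\frac{(\lambda t)^{2k-1}}{(2k-1)!}\ge\frac1{4\sqrt k}\Big(\frac{\lambda}{3\mu_1}\Big)^{2k}.$$

From $(2k,0)$, a run of $k$ transfers reaches $A_k$. Under (9), the total rate is at most $3\mu_2$, so we may take $h_0=(\mu_1/(3\mu_2))^k$. Lemma 1 yields

$$\gamma_k^2\eta\ge\frac{(\rho_2^2/81)^k}{4\sqrt k}\ge\frac{(\rho_1\rho_2/81)^k}{4\sqrt k}.$$

Both assertions now follow from Lemma 2(1). □

## V. A Setting Where Memory Helps

We now keep the target $A_k$ but change the thresholds. Suppose that all $a_i>0$ and that, for some $T_0>0$,

$$\tilde\lambda_i+\sum_l\mu_l\tilde p_{li}-\mu_i=-a_i/T_0,\qquad i=1,\dots,m.\tag{10}$$

The reversed fluid path then runs straight from $a$ to $0$. For the tandem example, (10) is (9).

Let $f:\mathbb R_+^m\to[0,\infty)$ be continuous, positively homogeneous of degree one, and not identically zero. *Ordinary splitting* on $f$ splits paths at their first entrances to $\{f\ge1\},\{f\ge2\},\dots$. The mean splitting factors are at least one and may depend on the level and on $k$. They are multiplied when one jump crosses several thresholds. Thus (1) holds with $n_t=N(\max_{u\le t}f(X(u)))$ for a nondecreasing function $N\ge1$.

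*Theorem 4:* Assume (10). If $f$ is not a constant multiple of $\theta\cdot x$, there is $c>0$ such that ordinary splitting on $f$ has $\eta\ge e^{ck}$ for all large $k$, whatever the splitting factors.

The exceptional thresholds are the level sets of $\pi$, which are those used in [3]. Under (10), no other shape can be asymptotically optimal, even one that differs from them only in directions far from the most likely path.

*Proof:* Here constants may also depend on $f$. Rescale $f$ and the argument of $N$ so that $\max\{f(x):\theta\cdot x=1\}=1$. Then $f(x)\le\theta\cdot x$. Choose $z$ with $f(z)=\theta\cdot z=1$. By continuity, there is $v$ in the open orthant with $f(v)<\theta\cdot v=1$.

Put $b=-a/T_0$. Choose $t_1>0$ and $\epsilon>0$ small enough that, for $t\le t_1$, the point $v+tb$ is in the open orthant and

$$f(v+tb)<1-2\epsilon,\qquad \theta\cdot(v+t_1b)<1-2\epsilon.$$

Let $\delta$ be small and $x=\lfloor\delta kv\rfloor$. Apply (F3) to the reversed path from $x$ up to time $\delta t_1k$, and then apply Lemma 2(3) and (F2). With probability tending to one, the path is admissible and keeps $f\le(1-2\epsilon)\delta k$. Averaging (3) over $t\in[0,k^2]$ and using Lemma 2(4), we obtain

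$$E[\hat\gamma^2]\ge\frac{e^{-\theta\cdot x}h(x)^2}{Ck^2N((1-2\epsilon)\delta k)}.$$

Next take $y=\lfloor(1-\epsilon)\delta kz\rfloor$. For large $k$ we have $f(y)\ge(1-2\epsilon)\delta k$, and the reversed path from $y$ is admissible with probability at least $1/2$. By (1) and Lemma 2(4),

$$w\ge\frac{e^{-(1-\epsilon)\delta k}N((1-2\epsilon)\delta k)}{Ck^2}.$$

Multiplying these bounds and using Lemma 2(2) gives $\eta\ge e^{\epsilon\delta k}r(x)^2/(Ck^6)$.

It remains to bound $r(x)$. The routing matrix has spectral radius less than one, so an $O(\delta)$ change of the service rates makes the reversed interior velocity $(\delta v-a)/T_0$. The resulting fluid path runs from $a$ to $\delta v$ inside the open orthant. From within $o(k)$ of $x$, one can reach $x$ by $o(k)$ prescribed transitions. Hence (F3) and (F4) give $r(x)\ge e^{-C\delta^2k}$. Choosing $\delta$ small completes the proof. □

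*Corollary 1:* Consider the tandem network with rates $(1,3,2)$, target $\{Q_1\ge k,\ Q_2\ge k\}$, and level function $f(x)=x_1+3x_2$. Ordinary splitting has exponentially growing $\eta$ for all splitting factors. Some level-driven scheme with the same level function has $\eta=O(k^2)$.

*Proof:* Since $\theta=(\log3,\log2)$, Theorem 4 gives the first claim. Arrivals, transfers, and departures change $f$ by $1$, $2$, and $-3$, respectively. The level history therefore determines the state. Thus $\Phi^*=1$, and Theorem 1 gives the second claim. □

## VI. Concluding Remarks

Thresholds can fail in two ways. In Corollary 1 they carry enough information, and the ordinary splitting rule discards it. In Theorem 2 the information is absent from the level history. The counterexample of [10] is of the second kind, as is every simultaneous overflow of the form (4) in a stable open Jackson network.

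Three restrictions should be kept in mind. First, condition (1) does not cover schemes that count invisible transitions or probe the current state with pilot runs. Second, it need not hold when replication depends on the fate of other particles, as in fixed-effort and adaptive splitting. Third, like the criterion of [10], our bounds concern the second moment. They do not rule out accuracy with high probability at smaller cost, a distinction studied for importance sampling in [2].

The base $2$ in Theorem 3 is not optimal. By Theorem 1, the best base is the exponential growth rate of $(\Phi^*)^2$, which we have not computed.

## References

[1] V. Anantharam, P. Heidelberger, and P. Tsoucas, "Analysis of rare events in continuous time Markov chains via time reversal and fluid approximation," IBM Res. Rep. RC 16280, 1990.

[2] Y. Bai, Z. Huang, H. Lam, and D. Zhao, "Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation," arXiv:2110.12573.

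[3] J. Blanchet, K. Leder, and Y. Shi, "Analysis of a splitting estimator for rare event probabilities in Jackson networks," *Stochastic Systems*, vol. 1, pp. 306–339, 2011.

[4] F. Cérou, S. Martel, and M. Rousset, "Fluctuations of rare event simulation with Monte Carlo splitting in the small noise asymptotics," arXiv:2212.04750.

[5] H. Chen and A. Mandelbaum, "Discrete flow networks: Bottleneck analysis and fluid approximations," *Math. Oper. Res.*, vol. 16, pp. 408–446, 1991.

[6] T. Dean and P. Dupuis, "Splitting for rare event simulation: A large deviation approach to design and analysis," *Stochastic Process. Appl.*, vol. 119, pp. 562–587, 2009.

[7] ——, "The design and analysis of a generalized RESTART/DPR algorithm for rare event simulation," *Ann. Oper. Res.*, vol. 189, pp. 63–102, 2011.

[8] G. Fayolle, V. A. Malyshev, M. V. Menshikov, and A. F. Sidorenko, "Lyapounov functions for Jackson networks," *Math. Oper. Res.*, vol. 18, pp. 916–927, 1993.

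[9] M. J. J. Garvels, J.-K. C. W. van Ommeren, and D. P. Kroese, "On the importance function in splitting simulation," *Eur. Trans. Telecommun.*, vol. 13, pp. 363–371, 2002.

[10] P. Glasserman, P. Heidelberger, P. Shahabuddin, and T. Zajic, "A large deviations perspective on the efficiency of multilevel splitting," *IEEE Trans. Automat. Contr.*, vol. 43, pp. 1666–1679, 1998.

[11] ——, "Multilevel splitting for estimating rare event probabilities," *Oper. Res.*, vol. 47, pp. 585–600, 1999.

[12] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy, "Reject, resample, repeat: Understanding parallel reasoning in language model inference," arXiv:2603.07887.

[13] I. Ignatiouk-Robert and D. Tibi, "Explicit Lyapunov functions and estimates of the essential spectral radius for Jackson networks," arXiv:1206.3066.

[14] F. P. Kelly, *Reversibility and Stochastic Networks*. New York: Wiley, 1979.

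[15] H. Kesten, "On the number of self-avoiding walks," *J. Math. Phys.*, vol. 4, pp. 960–969, 1963.

[16] V. B. Melas, "Optimal simulation design by branching technique," in *Model-Oriented Data Analysis*. Heidelberg: Physica-Verlag, 1993.

[17] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrsch. Verw. Gebiete*, vol. 43, pp. 309–318, 1978.

[18] M. Villén-Altamirano and J. Villén-Altamirano, "RESTART: A method for accelerating rare event simulations," in *Queueing, Performance and Control in ATM*. Amsterdam: Elsevier, 1991, pp. 71–76.

[19] ——, "On the efficiency of RESTART for multidimensional state systems," *ACM Trans. Modeling and Computer Simulation*, vol. 16, pp. 251–279, 2006.
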